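# On Reading versus Remembering and the Distinguishing Ratio of Read-k Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause and Lucks showed that, for constant $k$, syntactic read-$k$ branching programs of polynomial size can be distinguished from random functions with quasipolynomial ratio (time divided by advantage). We ask how small this ratio can be made. Our main result is a lower bound under the exponential decisional Diffie–Hellman assumption for elliptic curves. For $n$ variables, a fixed polynomial size $m$, and every $k$ between a constant and $(\log n)^5$, the ratio is at least $m^{\Omega(k^{1/10})}$. This holds even for deterministic programs with a fixed variable ordering. Conversely, and unconditionally, four queries achieve ratio $m^{O(k)}$ against nondeterministic programs when $k\le(\log n)/100$. Under the same assumption, for $0<\varepsilon\le1/4$, no natural proof works against branching programs with time $n^{1+10\varepsilon}$ and space $n^{1-\varepsilon}$. The lower bound comes from evaluating an elliptic curve Naor–Reingold function in less memory than one group element occupies.

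**Keywords** Pseudorandomness, Branching Programs, Time-Space Tradeoffs, Natural Proofs, Elliptic Curves

## 1 Definitions and Motivation

### 1.1 Generators, Distinguishers and Their Ratio

We use the framework of *Krause* and *Lucks* [17]. Let $B_n$ be the set of all Boolean functions of $n$ variables. A **keyed family** assigns a function in $B_n$ to each key from a finite set. It is a **function generator** if key length and evaluation time are polynomial in $n$.

A **distinguisher** is a randomized algorithm, or a circuit, with oracle access to some $f\in B_n$. Its **advantage** is the absolute difference between its acceptance probabilities when $f$ comes from a uniform key and when $f$ is uniform in $B_n$. The **ratio** of an algorithm is its running time divided by its advantage. We allow keys and algorithms to use uniform elements of sets such as $\mathbb Z_q$. Logarithms are binary.

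### 1.2 Read-k Programs

A **nondeterministic branching program** is a directed acyclic graph with a source and a sink, in which each edge carries a literal or no label. It accepts $x$ if $x$ satisfies all literals on some source-sink path. Its size is its number of nodes. It is **syntactic read-$k$** if no variable occurs more than $k$ times on any source-sink path.

Our constructions use a much weaker model. A **$k$-OBDD with memory $s$** is a deterministic leveled program with at most $2^s$ nodes per level, whose levels query $x_1,\dots,x_n$ in this order $k$ times over. It is syntactic read-$k$ and has size at most $(kn+1)2^s$.

We describe such a program as an algorithm that makes $k$ **sweeps** over the input and remembers $s$ bits. In each step it may update its memory by an arbitrary function depending on the step number. Thus loop counters and fixed tables need no memory. We also allow outputs of several bits.

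A familiar example, in the spirit of *Siegel* [25], illustrates the model. Let $S=2\lceil\log n\rceil$ and
$$f(x)=T_1(H_1x)\oplus\dots\oplus T_k(H_kx),$$
with random matrices $H_j\in\mathbb F_2^{S\times n}$ and random tables $T_j\in B_S$. This is a $k$-OBDD with memory $S+1$.

Call a query fresh if, for some $j$, its image under $H_j$ differs from those of all earlier queries. While all queries are fresh, the answers are uniform and independent of the matrices. Among $n$ distinct queries chosen independently of the matrices, some query fails to be fresh with probability at most $n(n2^{-S})^k$. This gives

**Proposition 1.** *Against this generator, every distinguisher with at most $n$ queries has advantage at most $n^{1-k}$.*

Such statistical arguments stop working once the number of queries exceeds the key length. To go further we need a computational assumption.

### 1.3 The Hardness Assumption

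**Assumption (exponential DDH on elliptic curves).** *There is a constant $\alpha\in(0,1)$ such that for every large $\kappa$ there are a prime $3<p<2^\kappa$, an elliptic curve $E$ over $\mathbb F_p$, and a point $G\in E(\mathbb F_p)$ of prime order $q$ with these properties:*

- *$2^{\alpha\kappa}\le q<2^\kappa$, and $q$ does not divide $p(p-1)$.*
- *For uniform $a,b,c\in\mathbb Z_q$, no circuit of size $2^{\alpha\kappa}$ distinguishes $(aG,bG,abG)$ from $(aG,bG,cG)$ with advantage above $2^{-\alpha\kappa}$.*

The divisibility condition only excludes two well known classes of weak curves. Any positive $\alpha$ suffices for us. For small $\alpha$ the security bound holds against generic algorithms, even with preprocessing [10]. The curve is a public parameter given to the evaluation algorithm.

### 1.4 Motivation, Results and Outline

Theorem 4 of [17] distinguishes nondeterministic syntactic read-$k$ programs of polynomial size $m$ with ratio $m^{O(\log m)}$, for constant $k$. This leaves open how much security a designer gains by reading the input more often. We show that the optimal ratio satisfies
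$$m^{\Omega(k^{1/10})}\ \le\ \text{ratio}\ \le\ m^{O(k)}$$
for a suitable fixed polynomial $m=m(n)$ and all $k$ between a constant and $(\log n)/100$. The upper bound is unconditional (Theorem 1). The lower bound uses the assumption (Theorem 3). So the ratio in [17] can be made polynomial, but under the assumption its degree must grow as a power of $k$. For $k=(\log n)^{\varepsilon}$ with $0<\varepsilon<1$, the optimal ratio is then quasipolynomial.

The difficulty in the lower bound is memory. Security $m^t$ calls for intermediate values of about $t\log m$ bits, while the program remembers only $\log m$ bits. The number of sweeps must be polynomial in $t$ and independent of $m$.

Earlier constructions do not seem to give this.

- For the low-depth generators of [5, 11, 22], the standard simulations read each variable a number of times that grows polynomially with the security parameter.
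- The very small circuits of [12] are designed to save gates rather than memory.
- Tree constructions [14, 21] must recompute their values at each level. A depth of $\log t$ already leads to a quasipolynomial number of sweeps.
- The candidate of *Boneh et al.* [8] consists of three linear maps and can be evaluated with $t^{O(1)}$ sweeps. Its security, however, is a conjecture about that particular function.
- One could try Goldreich's generator on a suitable expander, as in [3]. But security of the XOR-MAJ version on all good expanders has been refuted at polynomial stretch [15].

We know of no earlier lower bound of the form $m^{k^{\Omega(1)}}$, in this range of $k$, from a standard assumption.

We start from the function of *Naor* and *Reingold* [22] and evaluate it by Chinese remaindering, as in [6, 16]. This works for polynomials of low degree, but curve addition also requires division modulo $p$. Projective coordinates would avoid the division. They can leak how a point was computed [20], so the security reduction could not simulate them.

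We resolve this with a normalization that depends only on the point. It is a form of the periodic elliptic divisibility sequences of *Ward* [27] and *Lauter* and *Stange* [18]. Combined with the determinant formula of *Frobenius* and *Stickelberger* [13], it moves every division into a small table.

Section 2 gives the distinguisher and Section 3 the construction. Section 4 draws the consequence for natural proofs. Two lemmas are proved in the Appendix.

## 2 A Distinguisher with Four Queries

We need a rectangle decomposition of the kind introduced in [9, 23], with an exponent linear in $k$. Its proof, in Subsection 5.1, uses the halving argument of *Alon* and *Maass* [2].

**Lemma 1.** *Let $n$ be large, $m\ge n$ and $1\le k\le(\log n)/100$. Suppose $f\in B_n$ has a nondeterministic syntactic read-$k$ program of size $m$. Then $f$ is a disjunction of at most $m^{10k}$ functions $g\wedge h$. For each of them there are disjoint sets $U,W$, each of at least $n/2^{2k+3}$ variables, such that $g$ does not depend on $W$ and $h$ does not depend on $U$.*

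The distinguisher does not know $U$ and $W$. It therefore perturbs the input in only a few random places. Each place contributes about $\log n$ bits of entropy, yet lands in the right set with probability $2^{-O(k)}$.

**Theorem 1.** *Let $n$ be large, $n\le m\le2^{n^{1/3}}$ and $1\le k\le(\log n)/100$. There is a test with four nonadaptive queries and running time $n^{O(1)}$ with the following property. It accepts every function having a nondeterministic syntactic read-$k$ program of size $m$ with probability at least $m^{-82k}$ higher than it accepts a random function.*

*Proof.* Let $d$ be the least integer with $n^{d/4}\ge500\,m^{40k}$, and let $\gamma=2^{-2k-4}$. For large $n$,
$$d\le\sqrt n\le\gamma n,\qquad \gamma^8\ge n^{-1/4},\qquad n^{d/4}\le m^{41k}.$$
Choose independently a uniform $x$ and uniform vectors $a,a',b,b'$ of Hamming weight $d$. Accept if
$$f(x\oplus a\oplus b)\oplus f(x\oplus a'\oplus b)\oplus f(x\oplus a\oplus b')\oplus f(x\oplus a'\oplus b')=0 .$$

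Put $N_x(a,b)=(-1)^{f(x\oplus a\oplus b)}$ and
$$\beta_x=\mathbf E\,[N_x(a,b)N_x(a',b)N_x(a,b')N_x(a',b')].$$
The acceptance probability is $(1+\mathbf E_x\beta_x)/2$. For any $\{0,1\}$-valued functions $A,B$, two applications of Cauchy–Schwarz give, as in [4],
$$\beta_x\ \ge\ \big|\mathbf E_{a,b}[N_x(a,b)A(a)B(b)]\big|^4. \tag{1}$$

Suppose that $f$ has a program of the stated kind.

**Case 1:** $\Pr[f=1]\le1/3$. Take $A=B=1$. Then (1) and Jensen's inequality give $\mathbf E_x\beta_x\ge1/81$.

**Case 2:** $\Pr[f=1]>1/3$. Some term $g\wedge h$ of Lemma 1 has density at least $1/(3m^{10k})$. Let $A(a)=g(x\oplus a)$ if $a$ is supported in $U$, and $A(a)=0$ otherwise. Define $B$ in the same way from $h$ and $W$.

For $a$ supported in $U$ and $b$ supported in $W$, we have $A(a)B(b)=(g\wedge h)(x\oplus a\oplus b)$. Hence $N_x=-1$ wherever $AB=1$. Each support condition holds with probability at least $\gamma^d$, since $|U|-d$ and $|W|-d$ are at least $\gamma n$. Thus $\mathbf E_{x,a,b}[AB]\ge\gamma^{2d}/(3m^{10k})$, and we apply (1) and Jensen's inequality again.

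In both cases
$$\mathbf E_x\beta_x\ \ge\ \frac{\gamma^{8d}}{81\,m^{40k}}\ \ge\ \frac{500}{81}\,n^{-d/2}.$$

Now let $f$ be random. The four queries are distinct unless $a=a'$, $b=b'$ or $a\oplus a'=b\oplus b'$. Each of these events has probability at most $\binom nd^{-1}\le n^{-d/2}$. So the test accepts with probability at most $(1+3n^{-d/2})/2$. The difference is at least $n^{-d/2}\ge m^{-82k}$. □

By Proposition 1, the linear dependence of the exponent on $k$ is optimal for tests with at most $n$ queries. We now turn to arbitrary tests.

## 3 Secure Functions with Few Sweeps

**Theorem 2.** *Under exponential DDH on elliptic curves there are constants $C\ge1$ and $\delta\in(0,1)$ with the following property. For all integers $S,t,n$ with $C\le t\le\sqrt S$ and $n\le2^{\delta tS}$, there is a keyed family in $B_n$ such that:*

*(a) Key length and evaluation time are polynomial in $n$ and $2^S$.*

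*(b) Every oracle circuit of size at most $2^{\delta tS}$ has advantage at most $2^{-\delta tS}$.*

*(c) Every function of the family is computed with memory $CS$ and at most $Ct^{10}$ sweeps. If $n\le tS$, then $Ct^9$ sweeps suffice.*

The proof occupies Subsections 3.1 to 3.3. We call an $S$-bit string a **word**, put $\kappa=tS$, and take $p,E,G,q$ from the assumption. By choosing $C$ large we may assume that $t$, $S$ and $\kappa$ exceed any given constant.

### 3.1 The Construction

Write the curve as $\eta^2=\xi^3+A\xi+B$, with neutral element $O$. Let $b_1,\dots,b_t$ be the first $t$ functions of the sequence
$$1,\ \xi,\ \eta,\ \xi^2,\ \xi\eta,\ \xi^3,\ \xi^2\eta,\ \dots$$
For points $P_1,\dots,P_t\ne O$ put $\Delta(P_1,\dots,P_t)=\det\,(b_j(P_i))_{i,j}$.

**Lemma 2.** *There is a function $\varphi:\langle G\rangle\to\mathbb F_p$ that vanishes exactly at $O$ and is computable from the coordinates of its argument in time $\kappa^{O(1)}$, with the following property. For each $t\ge2$ there is $c_t\in\mathbb F_p^*$ such that all pairwise distinct $P_1,\dots,P_t\in\langle G\rangle\setminus\{O\}$ satisfy*
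$$\varphi(P_1+\dots+P_t)\ =\ c_t\,\Delta(P_1,\dots,P_t)\,\prod_{i}\varphi(P_i)^t\,\prod_{i<j}\varphi(P_i-P_j)^{-1}. \tag{2}$$

The proof is in Subsection 5.2. The security reduction will use the left side of (2), which depends only on the sum. The branching program will use the right side, in which each inverse depends on only two of the points.

A key consists of the following independent uniform objects:

- a matrix $H\in\mathbb F_2^{\kappa\times n}$;
- numbers $a_{i,v}\in\mathbb Z_q$, for $1\le i\le t$ and all words $v$;
- a vector $r=(r_*,r_{-1},r_0,r_1)\in\mathbb F_p^4$.

If $n\le\kappa$, we instead let $H$ be the map that pads $x$ with zeros.

On input $x$, split $z=Hx$ into words $z_1,\dots,z_t$ and put
$$e=\prod_{i=1}^t a_{i,z_i}\bmod q,\qquad R=eG,\qquad Z(R)=r_*+\sum_{\theta\in\{-1,0,1\}}r_\theta\,\varphi(R+\theta G).$$
The output is the parity of $Z(R)$, viewed as an integer in $[0,p)$. Part (a) is immediate.

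### 3.2 Security

Consider an oracle circuit of size $T\le2^{\delta\kappa}$. We choose $\delta$ below and then take $C\ge1/\delta$ large. Each of $T,2^S,n,\kappa$ is then at most $2^{\delta\kappa}$.

**Step 1: the points.** This is the hybrid argument of [22], with words in place of bits.

Consider a $T\times2^S$ matrix of points $(b_ua_vG)_{u,v}$ with independent uniform $b_u,a_v\in\mathbb Z_q$. Replace its entries one at a time by independent uniform points. A DDH challenge is embedded in the step for entry $(u,v)$ as follows. Use its first two points as $b_uG$ and $a_vG$, and its third point as that entry. Choose all other scalars at random, which allows the other unreplaced entries to be computed. Hence, within the size bound of the assumption, the matrix is indistinguishable from a uniform one up to advantage $T2^S2^{-\alpha\kappa}$.

For $1\le i\le t$, let experiment $i$ use the point
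$$R=\Big(\prod_{j>i}a_{j,z_j}\Big)\,\Gamma(z_1,\dots,z_i),$$
where $\Gamma$ is a uniformly random function into $\langle G\rangle$. Experiment 1 is the real family. In experiment $t$, the point is a random function of $z$.

Given a matrix of points and $i\ge2$, assign a new row to each new prefix $(z_1,\dots,z_{i-1})$. Use the entry in column $z_i$ of that row as $\Gamma(z_1,\dots,z_i)$, and sample the remaining parts of the key. The product matrix yields experiment $i-1$, and the uniform matrix yields experiment $i$. By Lemma 2, the answers can be computed from the points.

The resulting DDH circuits have size at most $(T2^Sn\kappa)^{C_0}$ for an absolute constant $C_0$. Set $\delta=\alpha/(4C_0+10)$, so that this size is at most $2^{\alpha\kappa}$. The acceptance probabilities in experiments 1 and $t$ then differ by at most $tT2^S2^{-\alpha\kappa}$.

**Step 2: the output bit.** We claim that the map
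$$R\mapsto(\varphi(R-G),\varphi(R),\varphi(R+G))$$
is at most two-to-one. The points $G,O,-G$ are recognized by the position of a zero. For every other $R$, equation (2) for the two points $R,G$ gives
$$\varphi(R+G)\varphi(R-G)=c_2\,(\xi(G)-\xi(R))\,\varphi(R)^2\varphi(G)^2 .$$
So the triple determines $\xi(R)$, and hence $R$ up to sign.

For points with different triples, the values of $Z$ are pairwise independent and uniform over the choice of $r$. Let $\mu(r)$ be the fraction of $R\in\langle G\rangle$ for which $Z(R)$ is odd. It has mean $1/2-1/(2p)$ and variance at most $1/q$. Since $q\le2p+1$, we get $\mathbf E_r|\mu(r)-1/2|\le2q^{-1/2}$.

Given $r$, the output bits for distinct $z$ in experiment $t$ are independent with mean $\mu(r)$. Replacing them by uniform bits therefore changes the acceptance probability by at most $2Tq^{-1/2}$.

**Step 3: the hash.** The oracle is now $g(Hx)$ for a uniform $g\in B_\kappa$. It behaves like a uniform function of $x$ until two distinct queries collide under $H$. With a uniform oracle the queries are independent of $H$, so a collision has probability at most $T^22^{-\kappa}$.

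The total advantage is at most
$$tT2^S2^{-\alpha\kappa}+2T2^{-\alpha\kappa/2}+T^22^{-\kappa}\ \le\ 2^{-7\delta\kappa}+2\cdot2^{-4\delta\kappa}+2^{-8\delta\kappa}\ \le\ 2^{-\delta\kappa}.$$
This proves (b).

### 3.3 Evaluation in a Constant Number of Words

Let $b=\lceil S/t\rceil\ge\sqrt S$. For large $S$ there are more than $S^3$ primes between $2^b$ and $2^{b+1}$. Group them into pairwise coprime moduli $M_1,\dots,M_{S^2}$, each a product of $t$ distinct such primes. Then $2^S\le M_l\le2^{2S}$. Below, digits are taken in base $2^S$.

**Lemma 3.** *Let $L\le S^2$, let $Y(x)$ be an integer in $[0,2^{(L-1)S})$, and fix an integer $1\le Q<2^{tS}$. Suppose each residue $Y(x)\bmod M_l$, for $l\le L$, can be computed with $c$ sweeps and memory $s$. Then each digit of $Y(x)\bmod Q$ can be computed with $(2t+2)Lc$ sweeps and memory $s+O(S)$.*

*Proof.* A **scan** computes the $L$ residues in turn, discarding each after use. It takes $Lc$ sweeps.

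Let $M=M_1\cdots M_L$ and $y_l=Y\cdot(M/M_l)^{-1}\bmod M_l$. By the Chinese remainder theorem,
$$\sum_{l=1}^L\frac{y_l}{M_l}=\rho+\frac YM$$
for an integer $0\le\rho<L$, and $0\le Y/M<1/2$. In the first scan, round each term up to a multiple of $1/(2L)$ and add. The total error is below $1/2$, so the integer part is $\rho$. Store it.

Put $w_0=(-\rho M)\bmod Q$ and $w_l=(y_lM/M_l)\bmod Q$. Their sum $w=w_0+\dots+w_L$ is congruent to $Y$ modulo $Q$. These numbers are too long to store. However, each is a fixed function of $\rho$ or of one residue, so any of its digits can be looked up.

Let $\sigma=\lfloor w/Q\rfloor$. In the second scan, round each $w_l/Q$ up to a multiple of $1/(L+1)$ and add. The integer part $\sigma'$ of the result is $\sigma$ or $\sigma+1$.

For a stored integer $0\le\tau\le L+1$, we can compute $w-\tau Q$ digit by digit in $t$ scans. Scan $j$ adds the $j$-th digits of all $w_l$ to the carry and subtracts $\tau$ times the $j$-th digit of $Q$. Division by $2^S$ with nonnegative remainder gives the next signed carry and the $j$-th digit. All these quantities have $S+O(\log L)$ bits. The last carry is negative exactly if $w-\tau Q<0$.

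Run this procedure with $\tau=\sigma'$ to determine $\sigma$. Then run it with $\tau=\sigma$ and keep the requested digit. □

We apply the lemma twice.

**The exponent.** Take the integer product $Y=\prod_i a_{i,z_i}<2^{t^2S}$ and $L=t^2+1$. One sweep computes a word $z_i$. Multiplying the table values into an accumulator gives $Y\bmod M_l$ in $c_0=t$ sweeps. If $n\le\kappa$, the words are consecutive blocks of the padded input, and $c_0=1$ sweep suffices.

By Lemma 3 with $Q=q$, each digit $e_i$ of $e=\sum_{i=1}^t e_i2^{(i-1)S}$ can be computed with memory $O(S)$ and
$$c_1=O(t^3c_0)$$
sweeps. Call this a **fetch** of $e_i$.

**The points.** Fix $\theta\in\{-1,0,1\}$. We need offsets $o_1,\dots,o_t\in\mathbb Z_q$ with sum $\theta$ such that the $t$ sets
$$\{o_i+v2^{(i-1)S}:0\le v<2^S\}\subseteq\mathbb Z_q$$
are pairwise disjoint and avoid $0$. Choose the offsets uniformly subject to their sum. As $t\ge3$, each $o_i$ and each difference $o_i-o_j$ with $i\ne j$ is uniform. The choice therefore fails with probability at most $t^22^{2S}/q$, which is below 1 since $q\ge2^{\alpha tS}\ge2^{10S}$.

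Fix good offsets and put $P_i=(o_i+e_i2^{(i-1)S})G$. For every input, these points are distinct, differ from $O$, and sum to $R+\theta G$. So (2) applies.

**The output.** By (2), the term $r_\theta\varphi(R+\theta G)$ equals $\Delta(P_1,\dots,P_t)$ times at most $t^2$ scalar factors. Each scalar factor is a fixed function of at most two digits of $e$.

Represent these factors, the coordinates of the $P_i$, and $r_*$ by integers in $[0,p)$. Evaluate the whole expression for $Z(R)$ over the integers, and call the result $Y_0$. Each $b_j$ is a monomial of degree at most $t$, so
$$|Y_0|\le p+3\,t!\,p^{2t^2}\le p^{3t^2}.$$
Thus $Y=Y_0+p^{3t^2}$ is nonnegative and congruent to $Z(R)$ modulo $p$. It satisfies the size condition of Lemma 3 with $L=3t^3+2\le S^2$.

To compute $Y\bmod M_l$, handle the three values of $\theta$ in turn as follows.

1. Multiply the scalar factors modulo $M_l$, fetching the digits needed for each. This takes $O(t^2)$ fetches.
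2. For each of the $t$ primes $\ell$ dividing $M_l$, fetch $e_1,\dots,e_t$ in turn. From each digit retain only the two coordinates of $P_i$ modulo $\ell$. Together these occupy $2t(b+1)=O(S)$ bits, and they determine the integer determinant modulo $\ell$. Keep this value and erase the coordinates.
3. The $t$ values kept determine the determinant modulo $M_l$. Multiply it by the result of step 1 and add the product to an accumulator.

A residue thus costs $O(t^2c_1)$ sweeps and memory $O(S)$. By Lemma 3 with $Q=p$, the lowest digit of $Z(R)$, and hence the output, is computed with memory $O(S)$ and
$$O(t\cdot t^3\cdot t^2c_1)=O(t^9c_0)$$
sweeps. This proves (c) and completes the proof of Theorem 2. □

### 3.4 The Lower Bound on the Ratio

**Theorem 3.** *Under exponential DDH on elliptic curves there are constants $a,c,k_0>0$ with the following property. For all large $n$ and all $k_0\le k\le(\log n)^5$, there is a function generator computed by $k$-OBDDs of size $n^a$ against which every distinguisher has ratio at least $n^{ck^{1/10}}$.*

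*Proof.* Apply Theorem 2 with $S=\lceil\log n\rceil$ and $t=\lfloor(k/C)^{1/10}\rfloor$. Its hypotheses hold if $k_0$ is large. The programs make at most $k$ sweeps and have size at most $(kn+1)2^{CS}\le n^a$, where $a$ does not depend on $k$.

A distinguisher of ratio $r$ has running time at most $r$ and advantage at least $1/r$. It yields an oracle circuit of size $(nr)^{C_1}$, for an absolute constant $C_1\ge1$, with at least the same advantage. Part (b) forces $(nr)^{C_1}\ge2^{\delta tS}\ge n^{\delta t}$. Hence $r\ge n^{\delta t/C_1-1}$, which gives the claim for large $k_0$. □

## 4 Final Discussion: Natural Proofs, Time-Space Tradeoffs, Open Probl, and Limits

Theorem 8 of [17] links distinguishers to the tests behind the natural proofs of *Razborov* and *Rudich* [24]. Call a sequence of sets $\mathcal P_n\subseteq B_n$ **natural** if, for some constant $b\ge1$, the set $\mathcal P_n$ has density at least $2^{-bn}$ and is recognized from truth tables by circuits of size $2^{bn}$. A natural proof against a class of programs is a natural property that excludes all their functions for infinitely many $n$.

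The time-space tradeoffs of [1, 4, 7] bound the number of reads per variable from below by a slowly growing function of $n/s$, where $s$ is the space. *Loff et al.* [19] point out that the natural proofs barrier has said little about where branching program lower bounds get stuck. Theorem 2 gives a barrier that also depends on $n/s$ alone.

**Theorem 4.** *Assume exponential DDH on elliptic curves. Let $n^{3/4}\le s(n)\le n$ and $k(n)=\omega((n/s)^9)$. Then, for all large $n$, every natural property contains a function computed by a $k(n)$-OBDD with memory $s(n)$.*

*Proof.* Querying the whole truth table and testing the property takes an oracle circuit of size $2^{b'n}$, for some constant $b'>b$. Put $S=\lfloor s/C\rfloor$ and $t=\lceil b'n/(\delta S)\rceil$. For large $n$ we have $C\le t\le\sqrt S$, $n\le tS$ and $n\le2^{\delta tS}$.

The family of Theorem 2 uses memory at most $s$ and $O((n/s)^9)\le k$ sweeps. If $\mathcal P_n$ contained none of its functions, the test would have advantage at least $2^{-bn}>2^{-\delta tS}$. This contradicts part (b). □

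Under the assumption, there is therefore no natural proof against time $n^{1+10\varepsilon}$ and space $n^{1-\varepsilon}$, for any $0<\varepsilon\le1/4$. The same holds for time $n\log^{10}n$ and space $n/\log n$. These statements concern nonuniform programs, which may contain tables of size $2^{O(s)}$.

Two problems remain open. First, Theorems 1 and 3 place the exponent of the optimal ratio between $k^{1/10}$ and $k$. We have not closed this gap for tests with many queries. Can a lower bound $m^{\Omega(k)}$ be based on a standard assumption?

Second, Theorem 3 gives at most quasipolynomial security, whereas cryptographic strength in the sense of [17] requires ratio $2^{n^{\Omega(1)}}$. Are polynomial size read-$k$ programs strong in that sense for some polylogarithmic $k$?

## 5 Appendix

### 5.1 Rectangles in Read-k Programs: Proof of Lemma 1

We may assume $f\ne0$. Delete duplicate edges and all nodes that lie on no source-sink path.

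We first make the program uniform, as in [23]. Let $c_v(u)$ be the largest number of occurrences of the variable $u$ on a path from the source to $v$. A dummy test of $u$ is a pair of parallel edges labelled $u$ and $\bar u$. Along each edge $(v,v')$, insert dummy tests until every $u$ is read there exactly $c_{v'}(u)-c_v(u)$ times.

This preserves the function and the read-$k$ property. The new program has at most $m+(2n+1)m^2kn\le m^5$ nodes. All paths from the source to a given node now read each variable equally often. Hence all paths between two given nodes $v,v'$ read the same set $X(v,v')$ of variables.

Fix a source-sink path. Start with disjoint sets $U,W$ whose common size is the largest power of two not exceeding $n/2$. Cut the path into pieces by the following rule.

- Walk until half of $U$ or half of $W$ has appeared in the current piece.
- If this happens first for $U$, end the piece. Replace $U$ by the half that appeared, and $W$ by a half that did not appear. Call this a $U$-piece. The other case is symmetric.
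- If the sink is reached before either happens, replace both sets by halves that did not appear in this last piece, and stop.

Every surviving variable of $U$ occurs in every $U$-piece. So there are at most $k$ such pieces, and likewise at most $k$ $W$-pieces. The bound on $k$ guarantees that the sets can be halved $2k+1$ times. We end with at most $2k+1$ pieces and $|U|,|W|\ge n/2^{2k+3}$. Each piece avoids the final $U$ or the final $W$.

Allow empty pieces, so that the cut nodes form a sequence $v_0,\dots,v_{2k+1}$ from the source to the sink. At most $m^{10k}$ sequences arise from all paths. Fix one resulting pair $U,W$ for each sequence, and form the conjunction over $i$ of the conditions "$x$ satisfies some path from $v_{i-1}$ to $v_i$". The disjunction of these conjunctions is $f$.

The $i$-th condition depends only on $X(v_{i-1},v_i)$. Let $g$ be the conjunction of the conditions for which this set avoids $W$, and let $h$ be the conjunction of the others. □

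### 5.2 Addition without Division: Proof of Lemma 2

We use three standard facts over the algebraic closure $K$ of $\mathbb F_p$; see [26, Chapter III and Exercise 3.7].

1. For $t\ge2$, the functions $b_1,\dots,b_t$ form a basis of the space $\mathcal L(tO)$ of functions with a pole of order at most $t$ at $O$ and no other poles. A divisor of degree zero is principal exactly if its points sum to $O$.
2. If $p\nmid\nu$, multiplication by $\nu$ is unramified, and its kernel $E[\nu]$ has $\nu^2$ points.
3. For such $\nu$, the division polynomial $\psi_\nu\in\mathbb F_p[\xi,\eta]$ has divisor $\sum_{V\in E[\nu]}(V)-\nu^2(O)$. Its doubling recurrences evaluate it at a point with $\eta\ne0$ in $O(\log\nu)$ field operations; see also [18].

The numbers $p$, $q$ and $p-1$ are pairwise coprime. Choose $0<\nu<pq(p-1)$ with
$$\nu\equiv1\pmod{pq},\qquad \nu\equiv0\pmod{p-1}.$$
Write $\psi=\psi_\nu$. Define $\varphi(O)=0$, and $\varphi(R)=\psi(R)$ for all other $R\in\langle G\rangle$. For such $R$ we have $\nu R=R\ne O$, so $\varphi(R)\in\mathbb F_p^*$. Since $q$ is odd, $\eta(R)\ne0$, and $\varphi$ is computable in time $\kappa^{O(1)}$.

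For distinct points $P_i\ne O$, the determinant $\Delta(P_1,\dots,P_t)$ vanishes exactly if some nonzero function in $\mathcal L(tO)$ vanishes at all of them. By fact 1, this happens exactly if $\sum_iP_i=O$. In that case both sides of (2) are zero.

Let $\Omega\subseteq E(K)^t$ consist of the tuples for which none of the points $P_i$, $P_i-P_j$ ($i<j$) and $\sum_iP_i$ lies in $E[\nu]$. On $\Omega$, every factor of
$$\Lambda=\frac{\Delta(\nu P_1,\dots,\nu P_t)}{\Delta(P_1,\dots,P_t)^{\nu^2}}\cdot\frac{\prod_i\psi(P_i)^t}{\psi\big(\sum_iP_i\big)\prod_{i<j}\psi(P_i-P_j)}$$
is finite and nonzero. We show that $\Lambda$ is constant on $\Omega$.

Fix a tuple in $\Omega$, replace $P_i$ by a variable point $X$, and put $P'=-\sum_{j\ne i}P_j$. As a function of $X$, the determinant $\Delta(P_1,\dots,X,\dots,P_t)$ is a nonzero element of $\mathcal L(tO)$ that vanishes at the other $P_j$. By fact 1, its divisor is
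$$\sum_{j\ne i}(P_j)+(P')-t(O).$$
The same reasoning applies to the tuple $(\nu P_1,\dots,\nu P_t)$.

For a point $P$ put
$$D_P=\sum_{V\in E[\nu]}(P+V)-\nu^2(P).$$
By fact 2, multiplication by $\nu$ pulls the divisor $(\nu P)$ back to $\sum_V(P+V)$. So the first fraction in $\Lambda$, as a function of $X$, has divisor
$$\sum_{j\ne i}D_{P_j}+D_{P'}-tD_O .$$
By fact 3, both $\psi(X-P)$ and $\psi(P-X)$ have divisor $D_P$. The second fraction therefore has the opposite divisor, and $\Lambda$ is constant in $X$.

Thus $\Lambda$ agrees on tuples of $\Omega$ that differ in one coordinate. Any two tuples of $\Omega$ can be changed into a common tuple one coordinate at a time within $\Omega$, because each step excludes only finitely many points of the infinite set $E(K)$. Hence $\Lambda$ is a nonzero constant.

Finally, let $P_1,\dots,P_t$ be distinct nonzero points of $\langle G\rangle$ with nonzero sum. Multiplication by $\nu$ fixes $\langle G\rangle$ pointwise. So the tuple lies in $\Omega$, and the two determinants in $\Lambda$ are equal. Their common value lies in $\mathbb F_p^*$, and its $\nu^2$-th power is 1 because $p-1$ divides $\nu$. Consequently
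$$\Lambda=\frac{\Delta(P_1,\dots,P_t)\prod_i\varphi(P_i)^t}{\varphi\big(\sum_iP_i\big)\prod_{i<j}\varphi(P_i-P_j)}\ \in\ \mathbb F_p^*.$$
This is (2) with $c_t=\Lambda^{-1}$. If no such tuple exists, take $c_t=1$. □
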